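# Guarantees for Sparse Explainable Networks without Chaining: A Contraction Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that learn their own one-dimensional feature transformations are easy to interpret. They are harder to analyze, because the classical contraction lemma removes only a fixed nonlinearity. Ledent and Liu (2025) proved a generalization bound for such a model, SparXnet, by covering each of its three layers and applying Dudley's entropy integral. We give a short proof of their theorem, with its stated constants, that uses neither covering numbers nor chaining. At each training point, we replace the network unit by a randomly signed sum of its input and one randomly chosen Fourier coefficient. The resulting process is linear, and its supremum is bounded by two norms. The proof also removes the dependence on the number of selected features and replaces the product of logarithms in the original bound by a sum.

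## 1 Introduction

In medicine and finance, a predictor is most useful when its decisions can be inspected and its error can be bounded. SparXnet (Ledent and Liu, 2025) addresses both needs. It selects $K$ of the $d$ input features through a softmax layer, applies a trainable Lipschitz function to each, and combines the results linearly. Its sample complexity is logarithmic in $d$ and does not involve the size of the networks that represent the transformations.

The difficulty in proving this is already present in a single unit $f(\langle w,x\rangle)$. When $f$ is fixed, the contraction lemma reduces the unit to a linear model. When $w$ is fixed, the unit is linear in $f$. When both are learned, the usual remedy is to discretize the two classes at every scale and add up the contributions of the scales.

We show that no discretization is needed, because the elementary argument behind the contraction lemma can treat $f$ and $w$ together. Specifically:

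- We prove Theorem 1 of Ledent and Liu from a three-line contraction argument and a sine expansion. The only probabilistic results we quote are symmetrization and McDiarmid's inequality. Both already underlie the Rademacher generalization theorem used in the original proof.
- The same proof gives an excess risk of order $(\sqrt{\log 2d}+\log N)/\sqrt N$ from $N$ samples, with small explicit constants. The original order is $\sqrt{K\log(dN)}\,\log N/\sqrt N$.

Section 2 reviews earlier arguments and Section 3 fixes the setting. Section 4 states the results and explains the idea, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Related Works

Ledent and Liu (2025) cover the two linear layers using the $L^\infty$ covering theorem of Zhang (2002). They cover the transformations using the Kolmogorov–Tikhomirov entropy bound for Lipschitz functions. They then combine the three covers and evaluate Dudley's integral. Convexity can dispose of the output layer, but this route still needs two entropy estimates and chaining.

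The closest results concern the composition of a function class with all univariate Lipschitz functions. Golowich, Rakhlin and Shamir (2018, Theorem 4) bound the Rademacher complexity of such a composition through covering numbers, at the cost of a factor $\log^{3/2}N$. Chu and Raginsky (2023, Proposition 2), extending the Gaussian chain rule of Maurer (2014), remove that factor using generic chaining and the Bednorz–Latała theorem. Boedihardjo (2024) meets the same class in the max-sliced Wasserstein distance and controls it with the majorizing measure theorem. Together with convexity, these results already give bounds independent of $K$, with unspecified constants, and that of Chu and Raginsky also avoids our additive $\log N$. Our contribution is therefore the elementary proof and its explicit constants, and we do not claim a new rate.

Our tools have their own history. Lemma 3 is the replacement argument of Meir and Zhang (2003), in the form used by Maurer (2016) for vector contraction. We only allow a general symmetric comparison process and an additive error. Zatarain-Vera (2019) adapted the same argument to stable variables. Fourier expansions of Lipschitz test functions were used to bound the convergence of empirical measures by Kloeckner (2018) and by Bobkov and Ledoux (2019), in settings with no learned inner map. Reading a weighted Fourier sum as an average over a random frequency is familiar from Barron (1993). We have not found these ideas combined to handle a learned nonlinearity.

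## 3 Methodology

Let $(x^1,y^1),\dots,(x^N,y^N)$ be i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where $\|x\|_{\max}\le\chi$. Let $\mathcal F$ be any class of predictors of the form

$$
F(x)=\beta+\sum_{k=1}^K\theta_kf_k\big(\langle W^k,x\rangle\big),\qquad \sum_k|\theta_k|\le\Gamma,\quad \|W^k\|_1\le1,\quad \|f_k\|_{\mathrm{lip}}\le L, \tag{1}
$$

with $\chi,L,\Gamma>0$. The softmax weights of SparXnet satisfy the constraint on $W^k$. We write

$$
A:=\chi L\Gamma,\qquad b:=\sup_{F\in\mathcal F}|F(0)|\in[0,\infty].
$$

In their proof, Ledent and Liu omit $\beta$ and take each $f_k$ to map $[-\chi,\chi]$ into $[-\chi L,\chi L]$. The class they analyze thus has $b\le A$.

The loss $\ell:\mathbb R^2\to\mathbb R$ satisfies $|\ell|\le B$ and is $\mathcal L$-Lipschitz in its first argument. The population and empirical risks are

$$
R(F)=\mathbb E\,\ell(F(x),y),\qquad \hat R(F)=\frac1N\sum_{i=1}^N\ell(F(x^i),y^i),
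$$

and $f^*$ and $\hat f$ denote respective minimizers over $\mathcal F$. Throughout, $\sigma_i,\sigma_i',\sigma_i''$ are independent uniform signs. Our function classes are separable in the uniform norm on the input domain, so all suprema below are measurable.

## 4 Theoretical Analysis

Theorem 1 of Ledent and Liu is printed as a bound on $\hat R(\hat f)-R(f^*)$. Its proof and its corollary concern the excess risk $R(\hat f)-R(f^*)$, which is the substantial claim. We prove both versions, as parts (a) and (b) below. Part (c) is the sharper estimate that our argument produces.

**Theorem 1.** *Let $\delta\in(0,1)$ and set*

$$
\Delta:=\frac{24\mathcal L}{\sqrt N}\Big[15A\sqrt K+3\Big]\sqrt{\log_2\big(12dN^2[A+1]\big)}\,\log N+6B\sqrt{\frac{\log(2/\delta)}{2N}}.
$$

*Each of the following holds with probability at least $1-\delta$.*

*(a) With no restriction on $b$, we have $\hat R(\hat f)-R(f^*)\le\Delta$.*

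*(b) If $b\le A$, or more generally if $b\le162A+36$, then $R(\hat f)-R(f^*)\le\Delta$.*

*(c) If $b<\infty$, then*

$$
R(\hat f)-R(f^*)\le\frac{2\mathcal L}{\sqrt N}\Big[3A\big(\sqrt{\log 2d}+2\log N+3\big)+b\Big]+4B\sqrt{\frac{\log(1/\delta)}{2N}}. \tag{2}
$$

Solving (2) for $N$ gives a sample complexity in which $K$ does not appear.

**Corollary 2.** *Suppose that $b\le A$ and $\mathcal L,\chi,\Gamma,B=O(1)$. For $\epsilon\in(0,1)$, an excess risk of at most $\epsilon$ is attained with probability at least $1-\delta$ from*

$$
O\left(\frac{L^2\log 2d+L^2\log^2(2+L/\epsilon)+\log(2/\delta)}{\epsilon^2}\right)
$$

*samples.*

The proof of Theorem 1 reduces by convexity to a single unit, and then rests on two observations.

- **An increment is bounded by an average.** Let $c_m$ be the sine coefficients of $f'$. When $f$ and $v$ both change, $f(v)$ moves by at most the change in $v$ plus the changes in the $c_m$, weighted by $2/m$. Frequencies above $N$ are negligible. After normalization by a harmonic sum, the remaining weights are the law of a random frequency $M$. This normalization is the only source of $\log N$.
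- **Contraction needs only such an average.** We may therefore replace $f(\langle w,x^i\rangle)$ by a randomly signed combination of $\langle w,x^i\rangle$ and $c_{M_i}$. This is linear in $(f,w)$, so Hölder's inequality finishes the proof.

**Remark.** Some bound on the offset, which is implicit in the original proof, is necessary for the excess risk. Let $x=0$ and let $y$ be uniform on $\{1,\dots,2N\}$. List the $N$-element subsets of this set as $S_1,S_2,\dots$, put $D=\{(j,y):y\in S_j\}$, and take

$$
\ell(s,y)=\min\big\{1,\ \operatorname{dist}((s,y),D),\ |s|+\tfrac14\big\}.
$$

Then $B=\mathcal L=1$. If $\beta$ is unrestricted, every empirical minimizer has zero training loss. It therefore predicts some index $j$ and has risk $1/2$. Predicting $0$ has risk $1/4$, so the excess risk is at least $1/4$ for every $N$.

## 5 Conclusion

The generalization guarantee for SparXnet follows from the contraction argument once each transformation is represented by a randomly sampled Fourier coefficient. No function class has to be covered. The output layer enters only through its $\ell^1$ norm, so the number of selected features drops out. The price, compared with generic chaining, is an additive term of order $\log N/\sqrt N$.

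## A Missing proofs

### A.1 Proof of Main Theorem

We begin with the contraction argument.

**Lemma 3** (cf. Meir and Zhang, 2003; Maurer, 2016). *Let $a_1,\dots,a_N$ be bounded real functions on a set $T$, and let $\eta\ge0$. Let $Y_1,\dots,Y_N$ be independent random functions on $T$, each drawn from a finite set of bounded functions, with $-Y_i$ distributed as $Y_i$. Suppose that*

$$
a_i(s)-a_i(t)\le\mathbb E|Y_i(s)-Y_i(t)|+2\eta\qquad\text{for all } i \text{ and all } s,t\in T.
$$

*Then*

$$
\mathbb E\sup_t\sum_i\sigma_ia_i(t)\le\mathbb E\sup_t\sum_iY_i(t)+N\eta.
$$

*Proof.* For any bounded $g:T\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E\sup_t\,[g(t)+\sigma_ia_i(t)]
&=\sup_{s,t}\,[g(s)+g(t)+a_i(s)-a_i(t)]\\
&\le\mathbb E\sup_{s,t}\,\big[g(s)+g(t)+|Y_i(s)-Y_i(t)|\big]+2\eta\\
&=2\,\mathbb E\sup_t\,[g(t)+Y_i(t)]+2\eta.
\end{aligned}
$$

In the last step, the absolute value can be dropped because $s$ and $t$ can be exchanged. The supremum then splits as $\sup(g+Y_i)+\sup(g-Y_i)$, and these two terms have the same law.

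Now take the $Y_i$ independent of the signs, and replace $\sigma_ia_i$ by $Y_i$ for $i=1,\dots,N$ in turn. At each step, condition on the other $N-1$ terms and let $g$ be their sum. Each replacement costs at most $\eta$. ∎

The next proposition, which treats a single unit, is the main step. Let $\Lambda$ be the set of $1$-Lipschitz functions $f:[-1,1]\to\mathbb R$ with $f(0)=0$, and let $T=\Lambda\times\{w\in\mathbb R^d:\|w\|_1\le1\}$.

**Proposition 4.** *For any $z^1,\dots,z^N\in[-1,1]^d$,*

$$
\mathbb E\sup_{(f,w)\in T}\sum_{i=1}^N\sigma_if(\langle w,z^i\rangle)\le3\sqrt N\big(\sqrt{\log 2d}+2\log N+3\big).
$$

*Proof.* **Increments.** The functions $e_m(u)=\sin(m\pi(u+1)/2)$, $m\ge1$, form an orthonormal basis of $L^2[-1,1]$, and $|\int_0^ve_m|\le4/(\pi m)\le2/m$. Each $f\in\Lambda$ is absolutely continuous, with $|f'|\le1$ almost everywhere. Setting $c_m(f)=\int_{-1}^1f'e_m$, Parseval's identity gives

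$$
\sum_mc_m(f)^2\le2,\qquad f(v)=\int_0^vf'=\sum_mc_m(f)\int_0^ve_m.
$$

By Cauchy–Schwarz and $\sum_{m>N}m^{-2}\le1/N$, the terms with $m>N$ contribute at most $\eta:=2\sqrt{2/N}$ in absolute value. Write $f(v)-\tilde f(\tilde v)=[f(v)-f(\tilde v)]+[f(\tilde v)-\tilde f(\tilde v)]$ and expand only the second bracket. For all $f,\tilde f\in\Lambda$ and $v,\tilde v\in[-1,1]$, we obtain

$$
f(v)-\tilde f(\tilde v)\le|v-\tilde v|+\sum_{m=1}^N\frac2m\,\big|c_m(f)-c_m(\tilde f)\big|+2\eta. \tag{3}
$$

**Random frequencies.** Let $H=\sum_{m=1}^N1/m$. Draw $M_1,\dots,M_N\in\{1,\dots,N\}$ independently of each other and of the signs, with $\mathbb P(M_i=m)=1/(mH)$. Define

$$
Y_i(f,w)=2\sigma_i'\,\langle w,z^i\rangle+4H\sigma_i''\,c_{M_i}(f).
$$

These random functions are independent and symmetric. For real $p,q$ we have $\mathbb E|p\sigma_i'+q\sigma_i''|=\max(|p|,|q|)\ge(|p|+|q|)/2$. Averaging first over the signs and then over $M_i$ gives

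$$
\mathbb E\big|Y_i(f,w)-Y_i(\tilde f,\tilde w)\big|\ge|\langle w-\tilde w,z^i\rangle|+\sum_{m=1}^N\frac2m\,\big|c_m(f)-c_m(\tilde f)\big|.
$$

By (3), Lemma 3 applies to $a_i(f,w)=f(\langle w,z^i\rangle)$.

**The linear process.** Put $U=\sum_i\sigma_i'z^i\in\mathbb R^d$, and define $V\in\mathbb R^N$ by $V_m=\sum_{i:M_i=m}\sigma_i''$. For every $(f,w)\in T$,

$$
\sum_iY_i(f,w)=2\langle w,U\rangle+4H\sum_{m=1}^Nc_m(f)V_m\le2\|U\|_{\max}+4\sqrt2\,H\|V\|_2.
$$

Lemma 6 below gives $\mathbb E\|U\|_{\max}\le\sqrt{2N\log 2d}$. Each sign $\sigma_i''$ occurs in exactly one coordinate of $V$, so $\mathbb E\|V\|_2^2=N$ and $\mathbb E\|V\|_2\le\sqrt N$. Since $N\eta=2\sqrt{2N}$, Lemma 3 bounds the expectation in the statement by

$$
2\sqrt{2N}\big(\sqrt{\log 2d}+2H+1\big).
$$

The claim follows from $H\le1+\log N$ and $2\sqrt2\le3$. ∎

Convexity extends the bound to the whole network.

**Corollary 5.** *If $b<\infty$, then for any sample $S=(x^1,\dots,x^N)$ with $\|x^i\|_{\max}\le\chi$,*

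$$
\mathfrak R_S(\mathcal F):=\mathbb E_\sigma\sup_{F\in\mathcal F}\frac1N\sum_i\sigma_iF(x^i)\le\frac{3A\big(\sqrt{\log 2d}+2\log N+3\big)+b}{\sqrt N}.
$$

*Proof.* Let $z^i=x^i/\chi$. For $F$ as in (1), the functions $g_k(v)=[f_k(\chi v)-f_k(0)]/(\chi L)$ belong to $\Lambda$, and

$$
F(x^i)=F(0)+\chi L\sum_k\theta_k\,g_k(\langle W^k,z^i\rangle).
$$

Since $\Lambda=-\Lambda$ and $\sum_k|\theta_k|\le\Gamma$,

$$
\sum_i\sigma_iF(x^i)\le b\,\Big|\sum_i\sigma_i\Big|+A\sup_{(f,w)\in T}\sum_i\sigma_if(\langle w,z^i\rangle).
$$

Now use $\mathbb E|\sum_i\sigma_i|\le\sqrt N$ and Proposition 4. ∎

The remaining steps are standard.

*Proof of Theorem 1.* **(a)** We have $\hat R(\hat f)\le\hat R(f^*)$. The right-hand side has mean $R(f^*)$ and changes by at most $2B/N$ when one sample is replaced. By Lemma 8, with probability at least $1-\delta$,

$$
\hat R(\hat f)-R(f^*)\le2B\sqrt{\frac{\log(1/\delta)}{2N}}\le\Delta.
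$$

**(c)** Using $\hat R(\hat f)\le\hat R(f^*)$ again,

$$
R(\hat f)-R(f^*)\le\Phi:=\sup_{F\in\mathcal F}\big[R(F)-\hat R(F)\big]+\big[\hat R(f^*)-R(f^*)\big].
$$

The second bracket has mean zero. Apply Lemma 7, and then apply Lemma 3 conditionally on the sample, with $a_i(F)=\ell(F(x^i),y^i)$, $Y_i(F)=\mathcal L\sigma_i'F(x^i)$ and $\eta=0$. This gives

$$
\mathbb E\Phi\le\frac2N\,\mathbb E\sup_{F\in\mathcal F}\sum_i\sigma_i\,\ell(F(x^i),y^i)\le2\mathcal L\,\mathbb E\,\mathfrak R_S(\mathcal F).
$$

Replacing one sample changes $\Phi$ by at most $4B/N$. Lemma 8 and Corollary 5 now yield (2).

**(b)** If $N=1$, then $\Delta\ge6B\sqrt{(\log2)/2}\ge2B$, and the claim is trivial. For $N\ge2$, put

$$
Q=\sqrt{\log_2(12dN^2[A+1])},\qquad P=Q\log N.
$$

Since $Q\ge\max\{2,\sqrt{\log 2d}\}$ and $\log N\ge1/2$, we have $\sqrt{\log 2d}\le2P$, $2\log N\le P$ and $1\le P$. The square bracket in (2) is therefore at most

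$$
(18A+b)P\le(180A+36)P\le12\big[15A\sqrt K+3\big]P.
$$

Hence the right-hand side of (2) is at most $\Delta$. ∎

*Proof of Corollary 2.* By (2), the excess risk is

$$
O\left(\frac{L\sqrt{\log 2d}+L\log N+\sqrt{\log(1/\delta)}}{\sqrt N}\right).
$$

The first and third terms are each a small fraction of $\epsilon$ once $N\ge C\epsilon^{-2}[L^2\log 2d+\log(2/\delta)]$, for a large constant $C$. For the second term, put $r=L/\epsilon$ and $N_0=C[1+r^2\log^2(2+r)]$. The function $\log N/\sqrt N$ decreases for $N\ge e^2$, so for $N\ge N_0$,

$$
\frac{L\log N}{\sqrt N}\le\frac{\epsilon\log N_0}{\sqrt C\,\log(2+r)}=O\Big(\frac{\epsilon\log C}{\sqrt C}\Big).
$$

This is also a small fraction of $\epsilon$ for large $C$. Both thresholds on $N$ are within the stated order. ∎

### A.2 Some classic lemmas

The three facts below are textbook results.

**Lemma 6** (a case of Massart's lemma). *If $z^1,\dots,z^N\in[-1,1]^d$ and $U=\sum_i\sigma_iz^i$, then $\mathbb E\|U\|_{\max}\le\sqrt{2N\log 2d}$.*

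*Proof.* For $\lambda>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give

$$
e^{\lambda\mathbb E\|U\|_{\max}}\le\sum_{u=1}^d\mathbb E\big[e^{\lambda U_u}+e^{-\lambda U_u}\big]\le2d\,e^{N\lambda^2/2}.
$$

Take $\lambda=\sqrt{2\log(2d)/N}$. ∎

**Lemma 7** (symmetrization; Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). *Let $Z,Z_1,\dots,Z_N$ be i.i.d. and independent of the signs. For any uniformly bounded class $\mathcal G$ of measurable functions for which the suprema below are measurable,*

$$
\mathbb E\sup_{g\in\mathcal G}\Big[\mathbb Eg(Z)-\frac1N\sum_ig(Z_i)\Big]\le\frac2N\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(Z_i).
$$

**Lemma 8** (McDiarmid, 1989). *Let $\Phi$ be a measurable function of $N$ independent random variables that changes by at most $c$ when any one of them is replaced. Then, with probability at least $1-\delta$,*

$$
\Phi\le\mathbb E\Phi+c\sqrt{\frac{N\log(1/\delta)}{2}}.
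$$

| Notation | Meaning |
|---|---|
| $N,\ d,\ K$ | Numbers of samples, input features and units |
| $\chi,\ L,\ \Gamma$ | Bounds on the inputs, the Lipschitz constants of the $f_k$, and the $\ell^1$ norm of $\theta$ |
| $A,\ b$ | The product $\chi L\Gamma$, and the bound on the offset $F(0)$ |
| $B,\ \mathcal L$ | Bound on the loss, and its Lipschitz constant |
| $R,\ \hat R$ | Population and empirical risk |
| $c_m(f)$ | The $m$th sine coefficient of $f'$ |
| $H,\ M_i$ | The $N$th harmonic number, and the random frequency at sample $i$ |
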